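# What a diverse data set can say about conditional probabilities under the general i.i.d. assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set is diverse if no pattern occurs in it twice. Nouretdinov, Vovk, Vyugin and Gammerman showed that a diverse data set with an i.i.d. explanation also has one in which the labels are a function of the patterns. So a least noisy explanation always exists. We ask whether there is also a noisiest one and, more generally, which laws of the conditional probability $P(\cdot\mid X)$ can be compatible with one data set. We give a complete answer for long data sets and any finite label space. The compatible laws form a closed set, have a common mean, and remain compatible under mean-preserving spreads; and every non-empty set with these three properties occurs. In particular, there may be no noisiest explanation, and the data may establish a disjunction of two statements about the noise while establishing neither. The construction hides a zero-knowledge proof in the distribution of the patterns. We also show that the possible sets of values of $P(\cdot\mid x_{l+1})$ at the test pattern are exactly the simplicial complexes on the labels.

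## 1 Introduction

Let $\mathbf X$ be a finite set of patterns, $\mathbf Y$ a finite set of $K\ge2$ labels, and $\mathbf Z:=\mathbf X\times\mathbf Y$. A *data set* $\sigma=(\Pi,x_{l+1})$ consists of a training set
$$\Pi=((x_1,y_1),\dots,(x_l,y_l))$$
and a test pattern $x_{l+1}$. It is *diverse* if its $l+1$ patterns are all different. Our only assumption is that the examples come independently from one distribution $P$ in $\mathbf Z$. Following [14], we regard
$$\mathrm{Rand}(\sigma,\delta):=\{P: d_P(\sigma)>\delta\}$$
as the set of explanations of $\sigma$, where $d$ is the universal statistical test.

The main negative result of [14] is that, for diverse data with binary labels, any explanation can be replaced by one with deterministic labels, at the cost of a constant factor in $\delta$. This is one restriction on the set of explanations. Our question is whether there are others.

Let $\Delta$ be the simplex of probability distributions in $\mathbf Y$. A *law* is a probability distribution in $\Delta$. The *spectrum* $\mu_P$ of $P$ is the law of $P(\cdot\mid X)$ for a random pattern $X$. It determines the Bayes error and the conditional entropy of the label, and its mean is the distribution of the label. A law $\nu$ *refines* a law $\mu$ if there are random vectors $\theta\sim\mu$ and $\zeta\sim\nu$ with $\mathbf E(\zeta\mid\theta)=\theta$. This is Blackwell's order [3]: the refinement is less noisy.

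Suppose we find a calibrated predictor whose predictions have law $\mu$. Then the spectrum must refine $\mu$, and the argument of [14] shows that diverse data cannot exclude the refinements of an explanation. It is tempting to conjecture that the compatible spectra are always the refinements of a single law. That law would be a canonical upper estimate of the noise.

The conjecture fails as badly as it could. For long diverse data sets we prove the following.

- A non-empty closed set of laws can be the set of compatible spectra if and only if its members have a common mean and it is closed under refinement (Theorem 6).
- A non-empty closed subset of $\Delta$ can be the set of compatible values of $P(\cdot\mid x_{l+1})$ if and only if it is a union of faces (Theorem 9).

For example, a data set can establish that either the Bayes error is at most 10% or at least half of the patterns have deterministic labels, and leave open which.

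**Remark 1** *The impossibility result of [14] was developed in [16, Section 5.2]. The closest work to ours is Barber's [2]. For binary labels and non-atomic $P$, her Lemma 1 shows that a distribution-free confidence set for $P(1\mid x_{l+1})$ also covers every mean-preserving randomization of that value. The "only if" parts of our theorems adapt this principle and [14] to individual data sets. Barber attains her resulting bound on length when $P(1\mid x)$ can be estimated consistently, which corresponds to the refinements of a single law. Our contribution is the "if" parts, which show that the principle is the only obstruction. Papers [13, 9, 1] obtain more information by using repeated patterns, which we exclude. That one can sometimes detect a good predictor without being able to find it is known from [10, 12].*

**Remark 2** *Our question is analogous to that of the possible shapes of Kolmogorov's structure function [15]. The encoding in Lemma 11 is an elementary zero-knowledge probabilistically checkable proof [11]. It uses pairwise consistency of local views, as in [7], and products of additive shares, as in [8]. We also use the collision test of [6]. In proof systems for properties of distributions [5, 4] there is a separate prover; here the proof must be carried by the i.i.d. sample itself.*

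**Remark 3** *Our pattern spaces are very large and artificial. The theorems describe what follows from the i.i.d. assumption and diversity alone. We do not claim that every shape arises in applications.*

## 2 Mathematical background

The label space is fixed. As in [14], $\mathbf X$ is a variable finite set of strings, given as an input to all algorithms. We write $P\{\sigma\}$ and $P(A)$ for the probabilities of a data set and of a set $A\subseteq\mathbf Z^l\times\mathbf X$ under independent sampling from $P$.

A *statistical test* is a function $t(\sigma,P)\in[0,1]$ such that $P\{\sigma:t(\sigma,P)\le\gamma\}\le\gamma$ for all $\mathbf X,l,P,\gamma$. The *universal test* $d_P(\sigma)$ is upper semicomputable, and for each upper semicomputable test $t$ there is a constant $c$ with $d\le ct$. Comparison with the test $\min(1,|\mathbf Z^l\times\mathbf X|\,P\{\sigma\})$ shows that $d_P(\sigma)=0$ when $P\{\sigma\}=0$. We use Levin's theorem (see [14, Section 2]): the supremum of $d_P(\sigma)$ over an effectively closed family of distributions is upper semicomputable, uniformly in the family.

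The norm $\|\cdot\|$ is always the $\ell_1$ norm, and $\rho$ is the corresponding Wasserstein-1 distance between laws. The space of laws is compact. For a set $U$ of laws, and for $U\subseteq\Delta$, respectively, put
$$D(\sigma,U):=\sup_{P:\,\mu_P\in U}d_P(\sigma),\qquad D'(\sigma,U):=\sup_{P:\,P(\cdot\mid x_{l+1})\in U}d_P(\sigma).$$

Let $\sigma_1,\sigma_2,\dots$ be data sets, possibly over different pattern spaces, whose lengths tend to infinity. A non-empty closed set $M$ of laws is their *limit shape* if
$$\liminf_n D(\sigma_n,U)>0\quad\text{for every open $U$ that meets $M$},\tag{1}$$
$$\lim_n D(\sigma_n,F)=0\quad\text{for every closed $F$ disjoint from $M$}.\tag{2}$$
The *limit shape at the test pattern* is a subset of $\Delta$, defined in the same way from $D'$. Neither notion depends on the choice of the universal test.

If the data sets are i.i.d. random, in the sense that $\sup_Pd_P(\sigma_n)$ is bounded away from 0, some subsequence has limit shapes of both kinds. Indeed, pass to a subsequence along which $D(\sigma_n,U)$ converges for all $U$ in a countable base, and delete the sets $U$ with limit 0. By compactness, what remains is non-empty and satisfies (1) and (2). The same applies to $D'$.

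**Lemma 4** *Let $A_k\subseteq\mathbf Z^l\times\mathbf X$, $k=1,2,\dots$, be computably enumerable uniformly in $k,l,\mathbf X$, and let $f(\sigma,P)\ge0$ be computable. There is a constant $c$ such that*
$$\sigma\in A_k\ \ \&\ \ P\{\sigma\}<f(\sigma,P)\ \Longrightarrow\ d_P(\sigma)\le ck^2\sum_{\sigma'\in A_k}f(\sigma',P).$$
*In particular, $d_P(\sigma)\le c'k^2P(A_k)$ for some constant $c'$ and all $\sigma\in A_k$.*

**Proof** When the premise holds, let $t_k(\sigma,P)$ be the sum of $f(\sigma',P)$ over the $\sigma'$ enumerated into $A_k$ no later than $\sigma$. Otherwise let $t_k:=\infty$. Then $P\{t_k\le\gamma\}\le\gamma$, so $\min(1,\inf_k2k^2t_k)$ is an upper semicomputable test. For the last statement take $f=2P\{\sigma\}$. ∎

**Lemma 5** *(i) $\rho(\mu_P,\mu_R)\le3\|P-R\|$. (ii) If $\nu$ refines $\mu$, then every law $\mu'$ has a refinement $\nu'$ with $\rho(\nu,\nu')\le\rho(\mu,\mu')$.*

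**Proof** (i) Couple the two patterns maximally. The event that they differ costs at most $\|P-R\|$. The rest costs at most $\sum_xP(x)\|P(\cdot\mid x)-R(\cdot\mid x)\|\le2\|P-R\|$.

(ii) Couple $\theta\sim\mu$ and $\theta'\sim\mu'$ optimally. Take $\zeta\sim\nu$ with $\mathbf E(\zeta\mid\theta,\theta')=\theta$, and draw a label $Y$ from $\zeta$. Given $(\theta,\theta')$, this label has distribution $\theta$. By a random transformation depending only on $(\theta,\theta')$, turn it into a label $Y'$ with distribution $\theta'$, changing it with probability $\|\theta-\theta'\|/2$. Let $\zeta'$ be the distribution of $Y'$ given $(\theta,\theta',\zeta)$. Then $\mathbf E(\zeta'\mid\theta')=\theta'$ and $\mathbf E\|\zeta-\zeta'\|\le2\Pr\{Y\ne Y'\}=\rho(\mu,\mu')$. ∎

We also need the idea of Lemma 12 in [14]. Call a random distribution $R$ a *splitting* of $P$ if it has the same marginal in $\mathbf X$ and the vectors $R(\cdot\mid x)$, $x\in\mathbf X$, are independent with means $P(\cdot\mid x)$. By independence,
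$$\mathbf E\,R\{\sigma\}=P\{\sigma\}\quad\text{for every diverse }\sigma.\tag{3}$$

## 3 Spectra

**Theorem 6** *A non-empty closed set $M$ of laws is the limit shape of a sequence of diverse data sets if and only if all laws in $M$ have the same mean and all their refinements belong to $M$.*

The "if" part rests on a finite statement that does not involve the universal test. For a random distribution $P_i$, let $\Pr_i$ refer to drawing $P_i$ and then sampling $\sigma$ from it.

**Theorem 7** *Let $\mu_1,\dots,\mu_m$ be laws with the same mean, and let $\epsilon>0$. For every sufficiently large even $l$ there are a pattern space $\mathbf X$, a set $A\subseteq\mathbf Z^l\times\mathbf X$ of diverse data sets, laws $\nu_i$ with $\rho(\nu_i,\mu_i)\le\epsilon$, and random distributions $P_1,\dots,P_m$ such that:*

*(a) $P(A)\le\epsilon$ for every distribution $P$ in $\mathbf Z$ whose spectrum is farther than $\epsilon$ from every refinement of each of $\mu_1,\dots,\mu_m$;*

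*(b) $\Pr_i\{\sigma\in A\ \&\ \rho(\mu_{P_i},\mu_i)\le\epsilon\}\ge1-\epsilon$ for each $i$;*

*(c) for each $\sigma\in A$, the probability $\Pr_i\{\sigma\}$ does not depend on $i$;*

*(d) given any $\sigma\in A$ of positive probability, $P_i(\cdot\mid x_{l+1})$ has law $\nu_i$.*

Thus the data prove that the spectrum approximately refines one of the $\mu_i$, and they contain no information about which.

**Proof sketch** Each pattern has a hidden state $s\in\Delta$ with law close to $\mu_i$, and its label is drawn from $s$. We choose one-bit probes of the state with two properties. The joint distribution of any single probe and the label is the same for all $i$. Yet, for each $i$, these joint distributions together determine the joint distribution of the state and the label.

The patterns also carry random fragments of many independent encodings of all the probe values. Two fragments of one encoding often occur together, and their consistency shows that the probes were formed correctly for some $i$. Three fragments occur together occasionally, and may disclose one probe on a small part of the pattern space. Four fragments almost never occur together. So many probes are checked against the labels, but no state is probed twice.

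Appendix B gives the details, and Appendix A deduces Theorem 6. ∎

**Corollary 8** *For binary labels there is a limit shape of diverse data sets that is not convex and contains two laws that are not refinements of a common member.*

**Proof** Identify $\Delta$ with $[0,1]$. Let $M$ consist of the laws $\mu$ with mean $1/2$ such that
$$\int\min(\theta,1-\theta)\,\mu(d\theta)\le0.1\qquad\text{or}\qquad\mu\{0,1\}\ge1/2 .$$
Both conditions define closed sets and are preserved by refinement, so Theorem 6 applies. The set $M$ contains $\frac12\delta_{0.1}+\frac12\delta_{0.9}$ and $\frac14\delta_0+\frac12\delta_{1/2}+\frac14\delta_1$. Their average has Bayes error $0.175$ and gives $\{0,1\}$ mass $1/4$, so it is not in $M$. A law refined by both has Bayes error at least $1/4$ and gives $\{0,1\}$ no mass, so it is not in $M$ either. ∎

For another example, let the label be a pair of bits. By Theorem 6, diverse data can establish in the limit that one of the two bits is a function of the pattern, while either bit might still be a fair coin independent of the pattern.

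## 4 The test pattern

A *face* of $\Delta$ is the set of all distributions concentrated on a given non-empty set of labels.

**Theorem 9** *A non-empty closed set $\Gamma\subseteq\Delta$ is the limit shape at the test pattern of a sequence of diverse data sets if and only if it is a union of faces.*

**Proof sketch** If the support of $\theta'$ lies in that of $\theta$, then $\theta$ is a mixture in which $\theta'$ has positive weight. A splitting therefore replaces $\theta$ by $\theta'$ at a bounded cost. Conversely, apply Theorem 7 to the uniform law on the centres of the given faces. All its refinements are concentrated on their union. For details, see Appendix A. ∎

For binary labels there are exactly four shapes: $\{0\}$, $\{1\}$, $\{0,1\}$ and $[0,1]$. Each contains 0 or 1, in agreement with [14]. The interval $[a,b]$ studied there is a convex hull, and so does not distinguish the last two. In the third case we know that the test label is determined by its pattern, although we cannot predict it.

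In general, the convex hull of $\Gamma$ records only which labels are possible, whereas $\Gamma$ also records which labels can have positive probability together. For instance, the data may allow a digit to be ambiguous between any two of 3, 5 and 8 and exclude ambiguity among all three.

## 5 Open problems

- Our construction stores its proof in the unknown distribution of the patterns. Which limit shapes remain if this distribution is known to be uniform?
- If repeated patterns are allowed, is every non-empty closed set of laws with a common mean a limit shape?
- How small can $l$ and $\log|\mathbf X|$ be in Theorem 7?

## 6 Conclusion

For long diverse data sets under the general i.i.d. assumption:

- The compatible spectra agree on the label frequencies and remain compatible when refined. There is no further restriction on their limit shape.
- The compatible conditional probabilities at the test pattern form a simplicial complex, and any complex can occur.

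## Appendix A. Proofs of Theorems 6 and 9

Whenever we apply Theorem 7, we rename the patterns so that each name contains the pattern's index and a listing of $A$ in terms of indices. One fixed algorithm then computes $A$ from $\mathbf X$, so Lemma 4 applies with $A_1=A$ and a constant that does not depend on $A$.

**Proof of Theorem 6, "only if".** Let $M$ be the limit shape of diverse data sets $\sigma_n$.

Let $\hat\theta$ be the vector of label frequencies, $\bar\theta_P$ the mean of $\mu_P$, and $|\cdot|_2$ the Euclidean norm. By Chebyshev's inequality, $\min(1,\,l^{-1}|\hat\theta-\bar\theta_P|_2^{-2})$ is a test. Hence $\hat\theta-\bar\theta_{P_n}\to0$ whenever $d_{P_n}(\sigma_n)$ is bounded away from 0. Applying (1) to small neighbourhoods of two laws in $M$, we see that their means coincide.

Now let $\nu$ refine $\mu\in M$, and fix a rational $\epsilon>0$. By (1) there are $\delta>0$ and, for large $n$, distributions $P_n$ with $d_{P_n}(\sigma_n)>\delta$ and $\rho(\mu_{P_n},\mu)<\epsilon$. Lemma 4, applied to the set of all diverse data sets, shows that the $P_n$-probability of diversity is bounded away from 0. Since the lengths tend to infinity, $\max_xP_n(x)\to0$.

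By Lemma 5(ii), $\mu_{P_n}$ has a refinement $\nu'_n$ within $\epsilon$ of $\nu$. Apply the transition kernel of this refinement independently to each $P_n(\cdot\mid x)$. We obtain a splitting $R$ of $P_n$ with $\mathbf E\mu_R=\nu'_n$. For every 1-Lipschitz $g$, the variance of $\int g\,d\mu_R$ is at most $\sum_xP_n(x)^2\to0$. Modulo constants, these functions form a totally bounded set, so $\rho(\mu_R,\nu'_n)\to0$ in probability.

Let $F$ be the closed ball of radius $3\epsilon$ about a finitely supported rational law within $\epsilon$ of $\nu$. Then $\mu_R\in F$ with probability $1-o(1)$. By Lemma 5(i) and Levin's theorem, the sets
$$A_k:=\{\sigma\text{ diverse}:D(\sigma,F)<2^{-k}\}$$
are uniformly enumerable. If $\mu_R\in F$, then $R(A_k)\le2^{-k}$. So (3) gives $P_n(A_k)\le2^{-k}+o(1)$, and by Lemma 4, $\sigma_n\in A_k$ implies
$$\delta<c'k^2(2^{-k}+o(1)).$$
Fix $k$ with $c'k^22^{-k}<\delta$. Then $D(\sigma_n,F)\ge2^{-k}$ for large $n$, and by (2) the ball $F$ meets $M$. Thus $\nu$ is within $4\epsilon$ of $M$ for every $\epsilon$, and so $\nu\in M$. ∎

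**Proof of Theorem 6, "if".** List the members $U_1,U_2,\dots$ of a countable base that meet $M$, and choose $\mu_k\in U_k\cap M$. For each $n$ apply Theorem 7 to $\mu_1,\dots,\mu_n$ with $l\ge n$. Take $\epsilon=\epsilon_n\le1/(8n)$ so small that, for $k\le n$, the closed $\epsilon_n$-ball about $\mu_k$ lies in $U_k$. Put
$$E_k:=\{\sigma\in A:D(\sigma,U_k)\le2^{-k-1}\},\qquad k\le n.$$
If $\sigma\in E_k$ and $\mu_{P_k}\in U_k$, then $d_{P_k}(\sigma)\le2^{-k-1}$. By (b) and (c),
$$\Pr\nolimits_1(E_k)=\Pr\nolimits_k(E_k)\le2^{-k-1}+\epsilon_n .$$
These bounds sum to at most $5/8$, while $\Pr_1(A)\ge7/8$. Choose $\sigma_n\in A$ outside all the $E_k$. Then (1) holds.

If $F$ is closed and disjoint from $M$, its distance from $M$ eventually exceeds $\epsilon_n$. Since $M$ contains all refinements of the $\mu_k$, (a) and Lemma 4 give $D(\sigma_n,F)\le c'\epsilon_n$. This proves (2). ∎

For Theorem 9 we need one more lemma.

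**Lemma 10** *Let the $\sigma_n$ be diverse, and suppose $\liminf_nD'(\sigma_n,U)>0$ for every neighbourhood $U$ of $\theta\in\Delta$. If $\theta'\in\Delta$ is rational and its support lies in that of $\theta$, then $\liminf_nD'(\sigma_n,\{\theta'\})>0$.*

**Proof** Put $\omega_P(x):=\min\{P(y\mid x)/\theta'(y):\theta'(y)>0\}\in[0,1]$. Split $P$ by setting $R(\cdot\mid x):=\theta'$ with probability $\omega_P(x)$, and
$$R(\cdot\mid x):=\frac{P(\cdot\mid x)-\omega_P(x)\theta'}{1-\omega_P(x)}$$
otherwise. The sets $A_k:=\{\sigma\text{ diverse}:D'(\sigma,\{\theta'\})<2^{-k}\}$ are uniformly enumerable by Levin's theorem. For diverse $\sigma$, the random variables $R\{\sigma\}$ and $R(\cdot\mid x_{l+1})$ are independent. Therefore (3) gives
$$\sum_{\sigma\in A_k}P\{\sigma\}\,\omega_P(x_{l+1})=\mathbf E\,R\{\sigma\in A_k:R(\cdot\mid x_{l+1})=\theta'\}\le2^{-k}.$$

Fix a rational $\alpha>0$ smaller than all positive coordinates of $\theta$. By assumption there are $\delta>0$ and, for large $n$, distributions $P_n$ with $d_{P_n}(\sigma_n)>\delta$ and $\omega_{P_n}(x_{l+1})>\alpha$. Lemma 4 with $f=P\{\sigma\}\omega_P(x_{l+1})/\alpha$ shows that $\sigma_n\in A_k$ implies $\delta<ck^22^{-k}/\alpha$. This fails for a sufficiently large fixed $k$. ∎

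**Proof of Theorem 9.** Suppose $\Gamma$ is a limit shape at the test pattern and $\theta\in\Gamma$. By Lemma 10 and (2), $\Gamma$ contains all rational points of the smallest face containing $\theta$. Being closed, it contains that face.

Conversely, let $\Gamma$ be a union of $r$ faces and let $\mu_1$ be uniform on their centres. List as $U_1,U_2,\dots$ the open balls of radii $1,1/2,1/3,\dots$ about the centres. For each $n$ apply Theorem 7 with $m=1$ and $l\ge n$. Take $\epsilon_n\le1/(4n)$ so small that $\nu_1(U_k)\ge1/(2r)$ for $k\le n$. Put
$$E_k:=\{\sigma\in A:D'(\sigma,U_k)\le2^{-k-2}/r\}.$$
By (d) and the validity of $d$,
$$\frac{\Pr_1(E_k)}{2r}\le\Pr\nolimits_1\{\sigma\in E_k\ \&\ P_1(\cdot\mid x_{l+1})\in U_k\}\le\frac{2^{-k-2}}r .$$
So $\sum_{k\le n}\Pr_1(E_k)\le1/2<\Pr_1(A)$, and we can choose $\sigma_n\in A$ outside $E_1,\dots,E_n$. Every centre then satisfies the hypothesis of Lemma 10, which gives (1).

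All refinements of $\mu_1$ are concentrated on $\Gamma$. By (a), every $P$ therefore satisfies $P(A)\le\epsilon_n$ or $\int\mathrm{dist}(\theta,\Gamma)\,\mu_P(d\theta)\le\epsilon_n$. In both cases
$$\sum_{\sigma\in A}P\{\sigma\}\,\mathrm{dist}(P(\cdot\mid x_{l+1}),\Gamma)\le2\epsilon_n .$$
Let $F$ be at distance more than a rational $\gamma>0$ from $\Gamma$. Lemma 4, with $f$ equal to the summand divided by $\gamma$, gives $D'(\sigma_n,F)\le2c\epsilon_n/\gamma$. This proves (2). ∎

## Appendix B. Proof of Theorem 7

We begin with the encoding. It matters that the number of symbols does not depend on $W$ or $h$.

**Lemma 11** *Let $W$ be a finite set of words and $Q$ a finite set of questions, and let $f_q(w)\in\{0,1\}^h$ be the answer of $w$ to $q$. There exist:*

- *a set $V$ of $49+3|Q|$ nodes, including three nodes $(q,1),(q,2),(q,3)$ for each $q$;*
- *a finite alphabet at each node, and a consistency relation between symbols at different nodes;*
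- *for each $q$, a map decoding the symbols at its three nodes into an element of $\{0,1\}^h$;*
- *for each $w$, a random assignment $(\xi_v)_{v\in V}$ of symbols, called its encoding,*

*with the following properties.*

*(i) The encoding of $w$ is pairwise consistent and decodes to $f_q(w)$ for all $q$.*

*(ii) For every pairwise consistent assignment there is a word $w$ such that the assignment decodes to $f_q(w)$ for all $q$.*

*(iii) The joint distribution of the encoding at three or fewer nodes does not depend on $w$, unless these are the three nodes of a question $q$. In that case it depends only on $f_q(w)$.*

**Proof** Let $\mathbb F$ be a prime field with more than $|W|$ elements. For $e\in\mathbb F^W$ put $f_q(e):=\sum_we(w)f_q(w)\in\mathbb F^h$, and let $\circ$ denote the coordinatewise product.

To encode $w$, choose $e_1,\dots,e_7\in\mathbb F^W$ uniformly subject to their sum being the indicator vector of $w$. Independently for each $q$, choose $z_{q1},z_{q2},z_{q3}\in\mathbb F^h$ uniformly subject to their sum being $f_q(w)$. The node $(a,a')\in\{1,\dots,7\}^2$ holds the shares $e_a$ and $e_{a'}$ (one share if $a=a'$). The node $(q,k)$ holds $z_{qk}$. The shares satisfy
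$$\sum_{a,a'}e_a\circ e_{a'}=\sum_ae_a,\qquad\sum_{a}\sum_{w'}e_a(w')=1,\qquad\sum_af_q(e_a)=\sum_kz_{qk}\quad(q\in Q).\tag{4}$$
Assign each term to a node that can compute it. Then (4) becomes a single equation $\sum_vg_v=0$ in a finite vector space $G$, where $g_v$ is a fixed function of the shares held by $v$.

Next choose a flow $(\psi_{vv'})_{v\ne v'}$ with values in $G$, uniformly subject to $\psi_{vv'}=-\psi_{v'v}$ and
$$\sum_{v'\ne v}\psi_{vv'}=g_v\qquad(v\in V).\tag{5}$$
Such flows exist on any connected graph when the $g_v$ sum to 0. The symbol at $v$ consists of its shares and its outgoing flows. The alphabet at $v$ consists of all such tuples satisfying (5) at $v$. Two symbols are consistent if they agree on their common shares and satisfy $\psi_{vv'}=-\psi_{v'v}$. The decoder returns $\sum_kz_{qk}$ if this is a 0–1 vector, and zero otherwise. Property (i) is immediate.

In a pairwise consistent assignment the shares are well defined, and summing (5) over $v$ gives (4). So $e:=\sum_ae_a$ satisfies $e\circ e=e$, and its entries sum to 1. As $|\mathbb F|>|W|$, it is the indicator vector of a word. The last equation in (4) now gives (ii).

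Three nodes hold at most six of the $e_a$. Their distinct shares are therefore independent and uniform, except when they are $z_{q1},z_{q2},z_{q3}$, which are uniform subject to their sum. Given all the shares, the flows on the edges meeting these nodes are uniform subject to (5) at these nodes. Indeed, the remaining nodes form a non-empty connected graph, so every such partial flow has the same number of extensions. This conditional distribution depends only on the shares held by these nodes, which proves (iii). ∎

We may assume $\epsilon<1$. Fix a rational $\eta\in(0,\epsilon/13]$.

**Probes.** Approximate each $\mu_i$ by a law $\mu_i'$ with finitely many rational atoms and rational weights, and let $\bar\theta_i$ be its mean. Put $\eta':=\eta/4$ and
$$\nu_i:=(1-\eta')\mu_i'+\sum_y\Bigl(\frac{\eta'}K+(1-\eta')\bigl(\bar\theta_1(y)-\bar\theta_i(y)\bigr)\Bigr)\delta_y,$$
where $\delta_y$ is the point mass at the vertex $y$ of $\Delta$. For sufficiently good approximations, the $\nu_i$ are laws that charge every vertex, have a common mean $\bar\theta$, and satisfy $\rho(\nu_i,\mu_i)\le\eta$. Let $S\subset\Delta$ be the union of their supports.

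For each $i$, the rational linear map $\chi\mapsto\sum_s\nu_i(s)\chi(s)s$ from $\mathbb R^S$ to $\mathbb R^{\mathbf Y}$ is onto, because the vertices are charged. Choose a rational basis $\chi_{i1},\dots,\chi_{i|S|}$ of $\mathbb R^S$ whose first $K$ members are mapped to the standard basis and whose other members are mapped to 0. Put $\phi_{i0}:=1$ and $\phi_{ij}:=\frac12+\gamma\chi_{ij}$ for $j\ge1$, with one rational $\gamma>0$ so small that all values lie in $[0,1]$. Then
$$\tau_j:=\sum_s\nu_i(s)\phi_{ij}(s)\,s\quad\text{does not depend on }i.\tag{6}$$
For each $i$ the $\phi_{ij}$ span $\mathbb R^S$. Hence there is $\alpha>0$ such that, for all $i$ and all $g:S\to\mathbb R^{\mathbf Y}$,
$$\max_j\Bigl\|\sum_s\phi_{ij}(s)g(s)\Bigr\|\le\alpha\ \Longrightarrow\ \sum_s\|g(s)\|\le\eta.\tag{7}$$

Let $L$ be a common denominator of all the values $\phi_{ij}(s)$, and put $J:=(|S|+1)L$. Fix an integer $B$ so large that
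$$\exp(-\eta B^{1/3}/1024)<\epsilon,\qquad J^2B^{-1/3}+JB^{-2/3}<\epsilon,\tag{8}$$
and put $N:=49+3BJ$. All these quantities stay fixed as $l\to\infty$.

**Words and questions.** Let $T$ be a set of *sites*, divided into *cells* $T_1,\dots,T_B$ of size $h:=l^3$. A word is a triple $w=(i,\mathsf s,\mathsf r)$, where $i\le m$, $\mathsf s:T\to S$ and $\mathsf r:T\to\{0,\dots,L-1\}$. A question is a triple $q=(b,j,u)$ with $1\le b\le B$, $0\le j\le|S|$ and $0\le u<L$, so there are $J$ questions about each cell. The answer $f_q(w)$ is the binary function on $T_b$ that equals 1 at $t$ exactly when
$$(\mathsf r(t)+u)\bmod L\ <\ L\,\phi_{ij}(\mathsf s(t)).$$
Its average over $u$ is $\phi_{ij}(\mathsf s(t))$, and so is its average over $\mathsf r(t)$. Apply Lemma 11, which gives $N$ nodes.

**Patterns and distributions.** Put
$$C:=\lceil B^{1/3}(l/N)^{3/2}\rceil,\qquad\lambda:=\frac l{NC},\qquad\text{so that}\quad\lambda\to0,\quad C\lambda^3\to B^{-2/3}.\tag{9}$$
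A pattern is a quadruple $(t,k,v,\xi)$, consisting of a site $t$, a *copy* $k\in\{1,\dots,C\}$, a node $v$, and a symbol $\xi$ from the alphabet at $v$. The pair $(k,v)$ is its *slot*.

To draw $P_i$, choose all $\mathsf s(t)\sim\nu_i$ and all $\mathsf r(t)$ uniformly, independently of each other. Then draw $C$ independent encodings $(\xi^k_v)_{v\in V}$ of $w=(i,\mathsf s,\mathsf r)$. Under $P_i$, the triple $(t,k,v)$ is uniform, the symbol is $\xi^k_v$, and the label is drawn from $\mathsf s(t)$.

For an arbitrary $P$ and a function $\beta:T_b\to\{0,1\}$, define the vector
$$\Theta_P(b,\beta):=\bigl(B\cdot P\{t\in T_b,\ \beta(t)=1,\ \text{the label is }y\}\bigr)_{y\in\mathbf Y}.$$
Call $\beta$ a *false* answer to $(b,j,u)$ under $P$ if $\|\Theta_P(b,\beta)-\tau_j\|>\alpha$.

**Lemma 12** *If $P$ is as in Theorem 7(a), every word gives at least $\eta B$ false answers under $P$.*

**Proof** Suppose $(i,\mathsf s,\mathsf r)$ gives fewer. On $S\times\mathbf Y$ define
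$$\pi(s,y):=\nu_i(s)s(y),\qquad g_b(s,y):=B\cdot P\{t\in T_b,\ \mathsf s(t)=s,\ \text{the label is }y\}.$$
If no answer about the cell $T_b$ is false, averaging over $u$ and using (6) and (7) gives $\|g_b-\pi\|\le\eta$. For the other cells, of which there are fewer than $\eta B$, we have $\sum(\pi-g_b)^+\le1$. The average $g:=B^{-1}\sum_bg_b$ is a probability distribution, so
$$\|g-\pi\|=2\sum(\pi-g)^+\le4\eta.$$
The spectrum of $\pi$ is $\nu_i$. By Lemma 5(i), $\rho(\mu_g,\mu_i)\le13\eta\le\epsilon$. Also $\mu_P$ refines $\mu_g$, since $\mathsf s(t)$ is a function of the pattern. By Lemma 5(ii), $\mu_P$ is within $\epsilon$ of a refinement of $\mu_i$, a contradiction. ∎

**The set $A$.** Divide the training set into two halves, and let $\hat P$ be the empirical distribution of the second half. An *opening* of the cell $T_b$ is a pair $(k,q)$ such that $q$ is a question about $T_b$ and all three slots $(k,(q,1)),(k,(q,2)),(k,(q,3))$ occur among the $l+1$ patterns. Let $A$ consist of the data sets satisfying four conditions.

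- **(A1)** Among pairs of examples in the first half, the fraction with equal slots is at most $(1+\frac1{16N})/(NC)$.
- **(A2)** In the first half, symbols in the same copy at different nodes are consistent.
- **(A3)** Whenever three examples in the first half occupy the three nodes of a question $(b,j,u)$ in one copy, their decoded answer $\beta$ satisfies $\|\Theta_{\hat P}(b,\beta)-\tau_j\|\le\alpha/2$.
- **(A4)** The $l+1$ sites are distinct, no copy occurs more than three times, no cell has two openings, and the cell of the test pattern has none.

By (A4), all data sets in $A$ are diverse.

For any $P$, let $\kappa$ be the sum of the squared slot probabilities, so that $\kappa\ge1/(NC)$. The fraction in (A1) has mean $\kappa$ and variance $O(\kappa/l^2+\kappa^{3/2}/l)$. Since $NC=O(l^{3/2})$,
$$\text{the ratio of this fraction to $\kappa$ tends to 1 in probability, uniformly in }P.\tag{10}$$

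**Proof of (a).** All estimates below are uniform in $P$. If $NC\kappa>1+\frac1{8N}$, then (A1) holds with probability $o(1)$, by (10). Otherwise the squared deviations of the slot probabilities from $1/(NC)$ sum to at most $1/(8N^2C)$. So at most $C/2$ slots have probability below $1/(2NC)$. At least $C/2$ copies contain no such slot; call them *full*.

Extend the first half by fresh examples, and take an initial segment of independent Poisson length with mean $l/4$. With probability $1-o(1)$ it lies within the first half. In this segment different slots are hit independently, and each slot of a full copy is hit with probability at least $p:=1-e^{-\lambda/8}$. Keep only the first hit of each such slot, and discard hits at random so that each slot is retained with probability exactly $p$. Equivalently, for each full copy we draw a complete assignment of symbols, and then reveal each symbol independently with probability $p$. Different copies are independent.

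Call a copy *exposed* if its revealed symbols include an inconsistent pair or a triple that decodes to a false answer. Fix its complete assignment.

- If the assignment contains an inconsistent pair, the copy is exposed with probability at least $p^2$.
- Otherwise Lemmas 11(ii) and 12 provide at least $\eta B$ questions with false decoded answers. The events that exactly the three nodes of one of these questions are revealed are disjoint. So the copy is exposed with probability at least $\eta Bp^3(1-p)^N$.

For large $l$ the second bound is the smaller. By (9), the probability that no copy is exposed is at most
$$\exp\bigl(-\tfrac12C\eta Bp^3(1-p)^N\bigr)\to\exp(-\eta B^{1/3}/1024).$$

An inconsistent pair in the first half violates (A2). If the first half yields a false answer, condition on that half and select one such answer. By Chebyshev's inequality for the second half, it satisfies (A3) with probability $O(1/l)$. Together with (8), this gives $P(A)\le\epsilon$ for large $l$.

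**Proof of (b).** The spectrum of $P_i$ is the empirical law of the $Bh$ independent states $\mathsf s(t)$, so it tends to $\nu_i$ in probability. Condition (A1) holds with probability $1-o(1)$ by (10), and (A2) always holds.

Every decoded answer to $q=(b,j,u)$ equals $f_q(w)$. The vector
$$\Theta_{P_i}(b,f_q(w))=\frac1h\sum_{t\in T_b}f_q(w)(t)\,\mathsf s(t)$$
is an average of $h$ independent bounded vectors with mean $\tau_j$. There are only $BJ$ questions. The law of large numbers, applied first to these averages and then to $\hat P$, shows that (A3) holds with probability $1-o(1)$.

Finally, sites and slots are independent and uniform. With $\lambda':=(l+1)/(NC)$, the four parts of (A4) fail with probabilities at most
$$\frac{(l+1)^2}{Bh},\qquad C\Bigl(\frac{l+1}C\Bigr)^4,\qquad B\,(JC\lambda'^3)^2,\qquad JC\lambda'^3 .$$
By (9) their sum tends to $J^2B^{-1/3}+JB^{-2/3}$, which is less than $\epsilon$ by (8).

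**Proof of (c) and (d).** The sites and slots of the $l+1$ patterns have the same distribution for all $i$, and are independent of $w$ and its encodings. Condition on values of them that satisfy (A4).

Given $w$, the labels and the encodings in different copies are independent. At most three nodes of each copy are seen. By Lemma 11(iii), the distribution of the observed symbols depends on $w$ only through its answers to the opened questions. It remains to find the joint distribution of these answers and the labels.

By (A4), each site contributes at most one answer bit and at most one label, and different sites contribute independently. If a site contributes both, with the question $(b,j,u)$, then by (6)
$$\Pr\nolimits_i\{\text{bit}=1,\ \text{label}=y\}=\tau_j(y),\qquad\Pr\nolimits_i\{\text{label}=y\}=\bar\theta(y).$$
If it contributes only one of them, the corresponding marginal applies. None of these distributions depends on $i$, which proves (c).

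The site $t$ of the test pattern contributes neither a bit nor a label. Hence $P_i(\cdot\mid x_{l+1})=\mathsf s(t)$ is independent of the observed labels and symbols, and it has law $\nu_i$. This proves (d) and completes the proof of Theorem 7. ∎
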